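# Row-wise Fusion without Negative Transfer: The Exact Price of the Oracle Property in Federated Multivariate Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-wise fusion pools the $q$-dimensional effect of each of $p$ covariates within unknown groups of $M$ clients. Its main guarantee is an oracle property. We ask whether an estimator can have this property and still predict at least as well as local least squares for every client, every test covariate and every true parameter. We answer the question in the Gaussian model with growing groups. If $p/q\to\gamma$ and $(\log M)/q\to\lambda$, the smallest worst-case risk ratio compatible with the oracle property is $\max\{1,\rho(\gamma,\lambda)\}$, where $\rho$ is explicit and $\rho(\gamma,0)=\sqrt\gamma$. In particular, the oracle property can be combined with strict improvement of every prediction risk when

$$
\gamma<1\quad\text{and}\quad 2\lambda<(1-\gamma)\Big(1+\log\frac{1+\gamma}{2}\Big)+\gamma\log\gamma ,
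$$

and it cannot outside the closure of this region. The bound is attained by RowGuard, a polynomial-time safeguard that can be added to any fusion estimator. Estimators that treat the rows separately can be worse by an unbounded factor.

**Keywords:** personalized federated learning, row-wise fusion, negative transfer, oracle property, spiked random matrices

## 1. Introduction

A client in a federation can always fall back on the model fitted to its own data. Before it adopts a pooled model, it will want to know that none of its predictions gets worse. A guarantee averaged over clients, or over the cases seen by one client, does not give this assurance.

Zhou, Li and Zheng (2025) introduced sparse row-wise fusion (SROF), which clusters the clients separately for each row of their coefficient matrices. Their main statistical result concerns well-separated groups. It says that, with probability tending to one, a local minimizer equals the least squares fit that knows the groups. It does not address a client that is close to these groups without belonging to them.

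For sparse estimators in fixed dimension, the oracle property forces an unbounded worst-case risk relative to least squares (Leeb and Pötscher 2008). Row-wise fusion, however, acts on vectors, and shrinking a long vector can be free of cost (Stein 1981). This raises our question: **how many responses are needed for the oracle property to harm no prediction, and how large is the harm when there are too few?**

**Challenge.** Deviations that are invisible in every single row can point in the same direction and add up at a suitable test covariate. A safe procedure must therefore examine all rows of a client together. Yet the client chooses its groups row by row, so there can be $M^p$ candidate models, far too many for a direct union bound. Exact dominance also requires paying for the rare wrong decisions, uniformly over an unbounded parameter space.

**Our Contributions.**

1. **The exact price.** We determine the smallest worst-case risk ratio among all estimators with the oracle property, including the constant (Theorem 4).
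2. **An optimal safeguard.** Inside the region above, RowGuard strictly dominates local least squares for all large $q$, whatever the other clients report (Theorem 1). It also preserves the oracle property (Theorem 2).
3. **The cost of separate rows.** Under orthogonal designs, row-separable estimators with the oracle property, including SROF, can have a diverging risk ratio where the optimal ratio is one (Proposition 1). If only individual variable effects need protection, the threshold is $q\approx6.52\log(Mp)$ (Corollary 1).

### 1.1. Related Work and Our Distinctions

**Fusion and safe transfer.** The oracle theory of SROF builds on Ma and Huang (2017). Li and Li (2026) obtain minimax rates for the total error when sharing differs by predictor. Duan and Wang (2023) and Chakraborty and Maity (2026) study adaptation to unknown task relatedness at the level of rates. Blanchard, Fermanian and Marienwald (2024) study gains from aggregating high-dimensional means. Green and Strawderman (1991) and Wang and Lin (2026) prevent negative transfer by shrinkage under a scalar loss. We require exact agreement with the oracle together with protection at every test covariate.

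**Superefficiency and shrinkage.** The conflict between doing well at a point and doing well everywhere is studied by Bickel (1983), Yang (2005), and Leeb and Pötscher (2008). Our criterion is dominance under matrix quadratic loss, as in Abu-Shanab, Kent and Strawderman (2012) and Matsuda and Strawderman (2022). The fallback step of RowGuard combines the small shrinkage constant of Abu-Shanab et al. with the multiple shrinkage of George (1986). For $\gamma=0$, our rate function is the chi-square exponent familiar from block thresholding (Cai 1999).

**Spiked matrices.** The outlier location is taken from Benaych-Georges and Nadakuditi (2012). The large deviation rate of the top Wishart eigenvalue is known (Majumdar and Vergassola 2009), as is its link to spherical integrals (Guionnet and Husson 2020). The second-moment argument for undetectable spikes follows Montanari, Reichman and Zeitouni (2015). We claim no novelty for these tools. To our knowledge, the exact price, the phase boundary and an estimator attaining them are new.

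## 2. Problem Formulation

### 2.1. Model

Client $m\in[M]$ observes

$$
Y_m=X_m\Theta_m+E_m,\qquad \Theta_m\in\mathbb R^{p\times q}.
$$

The designs are fixed, and all noise entries are independent $N(0,1)$. A known common response covariance reduces to this case by whitening. We write $\Theta_{m(j)}\in\mathbb R^q$ for row $j$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the **spectral** norm of a matrix.

Let $G_m=X_m^\top X_m$. The local least squares estimator is

$$
L_m=G_m^{-1}X_m^\top Y_m=\Theta_m+G_m^{-1/2}Z_m ,
$$

where the $Z_m$ are independent standard Gaussian $p\times q$ matrices. We use two conditions.

- **(C1)** $nI\preceq G_m\preceq\kappa nI$ for all $m$, with $\kappa$ fixed.
- **(C2)** $q,M\to\infty$, with $p/q\to\gamma\in[0,\infty)$ and $(\log M)/q\to\lambda\in[0,\infty)$.

We measure coefficients in units of $n^{-1/2}$, so from now on $n=1$.

### 2.2. Background on the Oracle Property and Negative Transfer

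**Oracle property.** Let $\mathcal P(k,b)$ be the set of parameters such that, for every row $j$:

- each nonzero value among $\Theta_{1(j)},\dots,\Theta_{M(j)}$ is shared by at least $k$ clients;
- distinct points of $\{0,\Theta_{1(j)},\dots,\Theta_{M(j)}\}$ are at distance at least $b$.

The partitions may differ from row to row. The oracle $\widetilde\Theta$ minimizes $\sum_m\|Y_m-X_m\Theta_m\|_F^2$ subject to the true pattern of equal rows and zero rows. For equal sample sizes, it is the oracle of Zhou et al. (2025). An estimator has the *oracle property* if

$$
\inf_{\Theta\in\mathcal P(k,b)}\Pr\nolimits_\Theta(\widehat\Theta=\widetilde\Theta)\to1 .
$$

We work in the regime where pooling gains a diverging factor:

- **(C3)** $k\to\infty$, arbitrarily slowly.

**Negative transfer.** At a test covariate $x\ne0$, the local estimator has prediction risk $q\,x^\top G_m^{-1}x$. Define

$$
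r_m(x;\Theta)=\frac{\mathbb E_\Theta\|(\widehat\Theta_m-\Theta_m)^\top x\|^2}{q\,x^\top G_m^{-1}x},
\qquad
R(\widehat\Theta)=\sup_{\Theta}\max_m\sup_{x\ne0}r_m(x;\Theta).
$$

The first supremum runs over all parameters, clustered or not. We call $\widehat\Theta$ *harmless* if $R(\widehat\Theta)\le1$.

## 3. Safeguarded Row-wise Fusion: The RowGuard Algorithm

**Notation.** For $t>\sqrt\gamma$, and with $0\log0=0$, put

$$
\zeta(t)=(1+t)\Big(1+\frac\gamma t\Big),
$$

$$
J_\gamma(t)=\frac12\Big\{t-\frac\gamma t+(1-\gamma)\log\frac{t+\gamma}{t+1}-(1+\gamma)\log t+\gamma\log\gamma\Big\}.
$$

The function $\zeta$ increases from $(1+\sqrt\gamma)^2$ to infinity. The function $J_\gamma$ increases from $0$ to infinity, since

$$
J_\gamma'(t)=\frac{(t^2-\gamma)^2}{2t^2(1+t)(t+\gamma)} .
$$

Extend it by $J_\gamma(\sqrt\gamma)=0$, and define $\rho=\rho(\gamma,\lambda)\ge\sqrt\gamma$ by

$$
J_\gamma(\rho)=\lambda .
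$$

The algorithm uses constants $\sqrt\gamma<t_0<t$. Set $t_1=(t_0+t)/2$ and $\eta=\sqrt t-\sqrt{t_1}$. It also uses a level $\omega$ with $\log(Mp)\le\omega=O(q)$, by default $\omega=\log(Mp)$.

### 3.1. Matching, Testing and Fallback

Suppose client $m$ receives nonempty finite sets $\mathcal C_1,\dots,\mathcal C_p\subset\mathbb R^q$ of candidate rows.

**Row-wise matching.** A vector $y$ *matches* $\xi\in\mathcal C_j$ if

$$
\langle y-\xi,\xi'-\xi\rangle\le\tfrac14\|\xi'-\xi\|^2\quad\text{for all }\xi'\in\mathcal C_j. \tag{1}
$$

Thus $\xi$ must be the nearest candidate by a margin. Adding the inequalities for two candidates shows that there is at most one match.

**Matrix-wise test.** The client *accepts* the matrix $T$ if, for every $j$, row $j$ of $L_m$ matches row $j$ of $T$, and

$$
\|G_m^{1/2}(L_m-T)\|^2\le q\,\zeta(t_0). \tag{2}
$$

This is Roy's largest-root test.

**Fallback.** With $a=(q-2)/4$ and $\tau=1/(p+q)$, let

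$$
H_j(y)=\sum_{\xi\in\mathcal C_j}(q+\|y-\xi\|^2)^{-a},\qquad g_j=\tau\nabla\log H_j .
$$

Let $\Gamma$ have rows $g_j(L_{m(j)})$, and define

$$
S_m=L_m+G_m^{-1}\Gamma. \tag{3}
$$

The small gain from this shrinkage pays for the rare errors of the test.

### 3.2. Details of the Algorithm

Let $\mathcal A$ be any base estimator that can be run on a subset of the clients, for example SROF.

> **Algorithm 1 (RowGuard)**
>
> 1. The server runs $\mathcal A$ on all clients and obtains a proposal $\overline\Theta$.
> 2. For each client $m$:
>    - **Server.** Run $\mathcal A$ without client $m$. Let $\mathcal C_j$ consist of $0$ and the distinct fitted $j$th rows. If two points of $\mathcal C_j$ are closer than $8\sqrt\omega$, reset $\mathcal C_j$ to $\{0\}$.
>    - **Client, if it accepts some $T$.** Output $\overline\Theta_m$ if $\|G_m^{1/2}(\overline\Theta_m-T)\|\le\eta\sqrt q$. Otherwise output $T$.
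>    - **Client, if it accepts nothing.** Output $S_m$.

The cost is $M+1$ runs of $\mathcal A$ and a polynomial amount of linear algebra.

**A simple base estimator.** For each $j$, link the points $0,L_{1(j)},\dots,L_{M(j)}$ whose distance is at most $2(\sqrt q+3\sqrt\omega)$. Take the connected components as groups, declare the component of $0$ to be zero, and fit pooled least squares. This *linkage estimator* runs in polynomial time and needs only the summaries $(L_m,G_m)$.

### 3.3. RowGuard Risk Analysis

**Theorem 1 (Risk of Algorithm 1).** *Assume (C1) and (C2). For every base estimator, RowGuard satisfies*

$$
\limsup R(\widehat\Theta)\le\max\{1,t\}.
$$

*If $t<1$, then for all sufficiently large $q$,*

$$
r_m(x;\Theta)<1\qquad\text{for every }\Theta,\ m\text{ and }x\neq0 .
$$

*The bounds for client $m$ hold conditionally on the other clients' data, uniformly in those data.*

The guarantee therefore survives a wrong group structure, a badly tuned base estimator, and arbitrary reports from other clients, provided those reports do not depend on client $m$'s noise.

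## 4. Statistical Optimality: The Price of the Oracle Property

### 4.1. Oracle Consistency

Let $\mathcal E$ be the event that, in each of its $M+1$ runs, $\mathcal A$ returns the oracle fit for the clients it is given.

**Theorem 2.** *Assume (C1)–(C3) and $b\ge60(\sqrt{q/k}+\sqrt\omega)$. For large $q$, uniformly over $\mathcal P(k,b)$, RowGuard satisfies*

$$
\Pr(\widehat\Theta\ne\widetilde\Theta)\le\Pr(\mathcal E^c)+4e^{-2\omega}+M e^{-qJ_\gamma(t_0)+o(q)} . \tag{4}
$$

*If also $b>4(\sqrt q+3\sqrt\omega)$ and $\mathcal A$ is the linkage estimator, then $\Pr(\mathcal E^c)\le e^{-2\omega}$.*

The last term of (4) vanishes when $t_0>\rho$. In the original units, the safeguard itself needs a gap of order $\sqrt{q/(nk)}+\sqrt{\log(Mp)/n}$. The first term is the scale $\sqrt{q/N_{\min}}$ of Zhou et al. (2025), where $N_{\min}$ is the smallest pooled sample size of a group.

### 4.2. Sharp Limits

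**A lower bound for all estimators.** Doing well at a single parameter already incurs the full price.

**Theorem 3.** *Suppose that under some sequence of parameters $\Theta^0$,*

$$
\max_m\|G_m^{1/2}(\widehat\Theta_m-\Theta^0_m)\|=o_P(\sqrt q). \tag{5}
$$

*Under (C2), $\liminf R(\widehat\Theta)\ge\max\{1,\rho(\gamma,\lambda)\}$. If instead $M\to\infty$ and $(p+\log M)/q\to\infty$, then $R(\widehat\Theta)\to\infty$.*

The oracle property gives (5) at $\Theta^0=0$. Under (C1)–(C3), it gives (5) at every $\Theta^0\in\mathcal P(k,b)$, by (11) below. Hence the bound also applies to fusion without any sparsity.

**The exact price.** Apply Theorems 1 and 2 with the linkage estimator and any $\rho<t_0<t$. Together with Theorem 3, this proves our main result.

**Theorem 4.** *Assume (C1)–(C3) and $b\ge60(\sqrt q+\sqrt{\log(Mp)})$. Over all sequences of estimators with the oracle property,*

$$
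\boxed{\ \inf\ \limsup R(\widehat\Theta)=\max\{1,\rho(\gamma,\lambda)\}.\ }
$$

*The infimum is the same over polynomial-time estimators. Moreover:*

1. *If $\gamma<1$ and $\lambda<J_\gamma(1)$, one polynomial-time estimator has the oracle property and, for all large $q$, satisfies $r_m(x;\Theta)<1$ for every $\Theta$, $m$ and $x\ne0$.*
2. *If $\gamma>1$, or if $\gamma\le1$ and $\lambda>J_\gamma(1)$, no estimator with the oracle property is harmless for large $q$.*

The formula has a direct interpretation. A rank-one deviation of squared size below $\rho q$, placed at an unknown client, cannot be detected. Pooling that client creates a squared bias of the same size at one test covariate, while the variance it can save there is $q$. When $\log M=o(q)$, the price is $\max\{1,\sqrt{p/q}\}$.

**Row-separable estimators.** Call a nonrandomized estimator *row-separable* if its $j$th rows depend only on $L_{1(j)},\dots,L_{M(j)}$. When the $G_m$ are diagonal, the SROF objective is a sum over rows. SROF with deterministic tuning parameters, solved row by row, is then row-separable for every choice of penalty.

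**Proposition 1.** *Assume (C1), diagonal $G_m$, and $M,k\to\infty$. If a row-separable estimator equals the oracle with probability tending to one under some $\Theta^0\in\mathcal P(k,b)$, then*

$$
R(\widehat\Theta)\ge(1-o(1))\min\{p,\lfloor\sqrt M\rfloor\}\sqrt{\frac{\log M}{q}} .
$$

**Variable-level protection.** Let $R_{\rm var}$ be defined like $R$, with $x$ restricted to the coordinate vectors. For this weaker criterion, $p$ may be exponential in $q$.

**Corollary 1.** *Assume (C1), (C3), diagonal $G_m$, and $b$ as in Theorem 4. Let $q,M\to\infty$ with $\log(Mp)/q\to\lambda'<\infty$. Over estimators with the oracle property,*

$$
\inf\ \limsup R_{\rm var}(\widehat\Theta)=\max\{1,\rho(0,\lambda')\}.
$$

*For large $q$, strict improvement of every variable effect of every client is possible if $\lambda'<(1-\log2)/2$. It is impossible if $\lambda'>(1-\log2)/2$.*

## 5. Numerical Evaluation of the Threshold

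The table evaluates the critical ratio $q/\log M=1/J_\gamma(1)$ from Theorem 4. Its entries are values of the limit formula, not simulation results.

| $p/q$ | $0$ | $0.1$ | $0.25$ | $0.5$ | $\uparrow1$ |
|---|---|---|---|---|---|
| critical $q/\log M$ | 6.52 | 15.2 | 39.3 | 209 | $\infty$ |

For a comparison of methods, take orthogonal designs with $p=q/2$ and $M=q^2$. RowGuard has the oracle property and strictly lowers every prediction risk for large $q$. By Proposition 1, every row-separable estimator with the oracle property multiplies some prediction risk by at least $(1-o(1))\sqrt{(q\log q)/2}$.

## 6. Conclusions

The oracle property of row-wise fusion has an exact worst-case price, determined by $p/q$ and $(\log M)/q$. With enough responses it harms no prediction. The optimal procedure chooses groups row by row and then tests each client's residual matrix as a whole.

Our analysis assumes Gaussian noise with known covariance, well-conditioned local designs and growing groups. We do not treat bounded groups or clients with fewer observations than covariates. On the boundary $\rho=1$ the limiting price is one, but we do not decide whether exact dominance is possible there.

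---

# Appendix

The constants $c,K>0$ may change from line to line. They never depend on $\Theta$, $m$, $x$ or the candidate sets.

## A. Random Matrix Estimates

Let $Z$ be a standard Gaussian $p\times q$ matrix with $q\to\infty$ and $p/q\to\gamma$. We use three known facts.

**Gaussian concentration.** If $f$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{s(f(Z)-\mathbb Ef(Z))}\le e^{s^2/2}$. Since $\mathbb E\|Z\|\le\sqrt p+\sqrt q$, it follows that

$$
\Pr(\|Z\|\ge\sqrt p+\sqrt q+s)\le e^{-s^2/2}\qquad(s\ge0). \tag{6}
$$

**Outlier location.** For unit vectors $u,v$ and $t>\sqrt\gamma$,

$$
q^{-1}\|Z+\sqrt{tq}\,uv^\top\|^2\to\zeta(t)\quad\text{in probability}. \tag{7}
$$

For $\gamma>0$, see Benaych-Georges and Nadakuditi (2012, §3.1). For $\gamma=0$, the matrix $Y=Z+\sqrt{tq}\,uv^\top$ satisfies $\|YY^\top/q-I-tuu^\top\|\to0$ in probability, which gives (7).

**Marchenko–Pastur law.** For $\gamma>0$, the spectral distribution of $ZZ^\top/q$ converges to a law $\mu_\gamma$ on $[0,(1+\sqrt\gamma)^2]$. Its Stieltjes equation reads $\int y(\zeta(t)-y)^{-1}d\mu_\gamma(y)=1/t$ for $t>\sqrt\gamma$. Consequently,

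$$
\psi(t):=\gamma\int\log\Big(1-\frac y{\zeta(t)}\Big)d\mu_\gamma(y)
=\frac\gamma t-\log\Big(1+\frac\gamma t\Big)-\gamma\log\Big(1+\frac1t\Big). \tag{8}
$$

Indeed, both sides vanish at infinity and have derivative $\gamma\zeta'(t)/(t\zeta(t))$. For $\gamma=0$, put $\psi=0$.

Now let $u,v$ be independent and uniform on the unit spheres. The likelihood ratio of $Z+\sqrt{tq}\,uv^\top$ against $Z$ is

$$
\Lambda_t(Y)=e^{-tq/2}\,\mathbb E_{u,v}\exp(\sqrt{tq}\,u^\top Yv).
$$

**Lemma 1.** *Fix $t>\sqrt\gamma$.*

(a) *$\Pr(\|Z\|^2\ge q\zeta(t))\le e^{-qJ_\gamma(t)+o(q)}$.*

(b) *Fix $t'>t$. For large $q$, every deterministic $D$ with $\|D\|^2\ge t'q$ satisfies $\Pr(\|Z+D\|^2\le q\zeta(t))\le e^{-cq}$.*

(c) *For each $\varepsilon>0$, with probability tending to one, $\log\Lambda_t(Z+\sqrt{tq}\,uv^\top)\le q(J_\gamma(t)+\varepsilon)$.*

*Proof of (a).* Isolate the largest eigenvalue in the joint Wishart eigenvalue density (Muirhead 1982, §3.2). The density of $\|Z\|^2$ is

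$$
f(y)=\frac{\sqrt\pi\,y^{(p+q-3)/2}e^{-y/2}}{2^{(p+q-1)/2}\Gamma(p/2)\Gamma(q/2)}\,
\mathbb E\big[\det(I-Z'Z'^\top/y)\,\mathbf 1\{\|Z'\|^2\le y\}\big],
$$

where $Z'$ is standard Gaussian of size $(p-1)\times(q-1)$. Take $y=q\zeta(s)$ with $s\in[t,K]$. We claim that the expectation is at most $e^{q\psi(s)+o(q)}$, uniformly in $s$.

If $\gamma=0$, it is at most one. If $\gamma>0$, choose $0<\delta<1-(1+\sqrt\gamma)^2/\zeta(t)$ and put $\phi_s(\sigma)=\log\max\{1-\sigma^2/\zeta(s),\delta\}$. The integrand is at most $\exp\sum_i\phi_s(\sigma_i(Z')/\sqrt q)$, where the $\sigma_i$ are the singular values. By the Hoffman–Wielandt inequality, this sum is an $O(1)$-Lipschitz function of $Z'$. Its mean is $q\psi(s)+o(q)$, uniformly in $s$ by equicontinuity. Gaussian concentration proves the claim.

Stirling's formula and (8) now give

$$
\frac{\log f(q\zeta(s))}q\le\frac{(1+\gamma)(1+\log\zeta(s))-\zeta(s)-\gamma\log\gamma}{2}+\psi(s)+o(1)=-J_\gamma(s)+o(1).
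$$

Integrate over $[q\zeta(t),q\zeta(K)]$. For large fixed $K$, the remaining tail is at most $e^{-qJ_\gamma(t)}$ by (6).

*Proof of (b).* The function $h(D)=\mathbb E\|Z+D\|$ is convex and invariant under left and right orthogonal transformations. Take $D$ diagonal with $D_{11}=\|D\|$. Averaging $D$ with the matrix obtained by reversing its other signs gives $h(D)\ge h(\|D\|e_1e_1^\top)$.

The function $s\mapsto h(se_1e_1^\top)$ is even and convex, so it is nondecreasing for $s\ge0$. Therefore (7) and concentration give $h(D)\ge\sqrt{q\zeta(t')}-o(\sqrt q)$, uniformly in $D$. Since $\zeta(t')>\zeta(t)$, concentration yields (b).

*Proof of (c).* Write $Y=Z+\sqrt{tq}\,uv^\top$. For this $Y$, let $F(r)=\mathbb E_{u',v'}e^{r u'^\top Yv'}$, with $u',v'$ independent and uniform. The function $F$ is even and convex, hence nondecreasing for $r\ge0$. Fix $s>t$ and put

$$
\alpha^2=\frac{sq}{(p+sq)(q+sq)} .
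$$

By (7), $\alpha^2\|Y\|^2\to\zeta(t)/\zeta(s)<1$. When $\alpha\|Y\|<1$, integration over independent standard Gaussian vectors $g\in\mathbb R^p$ and $h\in\mathbb R^q$ gives

$$
\begin{aligned}
\det(I-\alpha^2YY^\top)^{-1/2}&=\mathbb Ee^{\alpha g^\top Yh}=\mathbb EF(\alpha\|g\|\|h\|)\\
&\ge\Pr(\chi^2_p\ge p+sq)\,\Pr(\chi^2_q\ge q+sq)\,F(\sqrt{tq}).
\end{aligned}
$$

For $1\le d=O(q)$, integrating the chi-square density over $[d+sq,d+sq+1]$ gives

$$
\log\Pr(\chi^2_d\ge d+sq)\ge-\frac{sq}2+\frac d2\log\Big(1+\frac{sq}d\Big)-O(\log q).
$$

A rank-one perturbation does not change the limiting spectral distribution, so $q^{-1}\log\det(I-\alpha^2YY^\top)\to\psi(s)$ in probability. This includes $\gamma=0$, where the log determinant is $O_P(p)$. Reading $\gamma\log(1+s/\gamma)$ as $0$ when $\gamma=0$, we obtain

$$
\begin{aligned}
\frac{\log\Lambda_t(Y)}q&\le-\frac t2-\frac{\psi(s)}2+s-\frac\gamma2\log\Big(1+\frac s\gamma\Big)-\frac12\log(1+s)+o_P(1)\\
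&=J_\gamma(s)+\frac{s-t}2+o_P(1).
\end{aligned}
$$

Choose $s$ close to $t$. ∎

## B. Proof of Theorem 1

Fix a client, condition on all other clients, and drop the index $m$. Each $\mathcal C_j$ is now a deterministic set of between $1$ and $M$ points, at mutual distance at least $8\sqrt\omega$.

Write $V=G^{-1}$, and let $y_j$ and $\theta_j$ be the rows of $L$ and $\Theta$. Let $\xi_j^*$ be a point of $\mathcal C_j$ nearest to $\theta_j$, and set

$$
\Delta=\max_j\|\theta_j-\xi_j^*\| .
$$

Normalize $x^\top Vx=1$. Then $u=V^{1/2}x$ is a unit vector, and $D^\top x=(G^{1/2}D)^\top u$ for every matrix $D$. The local prediction error is $Z^\top u\sim N(0,I_q)$.

### B.1. Gain of the Fallback

**Lemma 2.** *We have $\|(S-L)^\top x\|\le1$ and, for large $q$,*

$$
\mathbb E\|(S-\Theta)^\top x\|^2\le q-\frac{cq}{q+\Delta^2}.
$$

*Proof.* Put $w=Vx$, so that $\kappa^{-1}\le\|w\|^2\le1$ and $(S-L)^\top x=\sum_jw_jg_j(y_j)$. Since $2ar/(q+r^2)\le a/\sqrt q$ for all $r$, we have $\|g_j\|\le\tau\sqrt q/4$. Hence $\|(S-L)^\top x\|\le\tau\sqrt{pq}/4\le1$.

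The covariance between $(L-\Theta)^\top x$ and $y_j$ is $w_jI_q$. Stein's identity and the Cauchy–Schwarz inequality give

$$
\mathbb E\|(S-\Theta)^\top x\|^2-q
\le\sum_jw_j^2\,\mathbb E\big[2\operatorname{div}g_j+p\|g_j\|^2\big]
\le2\tau\sum_jw_j^2\,\mathbb E\frac{\nabla^2H_j(y_j)}{H_j(y_j)} .
$$

Here $\nabla^2$ is the Laplacian. The last step uses $p\tau\le2$ and $\operatorname{div}g_j=\tau(\nabla^2H_j/H_j-\|\nabla\log H_j\|^2)$.

Put $h_\xi=(q+\|y_j-\xi\|^2)^{-1}$. Direct differentiation gives

$$
\nabla^2h_\xi^a\le-2a(q-2a-2)h_\xi^{a+1}=-4a^2h_\xi^{a+1}.
$$

By Hölder's inequality,

$$
\frac{\sum_\xi h_\xi^{a+1}}{\sum_\xi h_\xi^a}\ge M^{-1/(a+1)}\Big(\sum_\xi h_\xi^{a+1}\Big)^{1/(a+1)}\ge M^{-1/(a+1)}h_{\xi_j^*}.
$$

By Jensen's inequality, $\mathbb Eh_{\xi_j^*}\ge(2q+\Delta^2)^{-1}$. The gain is therefore at least

$$
\frac{8\tau a^2M^{-1/(a+1)}}{\kappa(2q+\Delta^2)} .
$$

Since $p$ and $\log M$ are $O(q)$, the lemma follows. ∎

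### B.2. Harmful Targets Are Rarely Accepted

**Lemma 3.** *Let $B$ be the event that the client accepts some $T$ with $\|G^{1/2}(\Theta-T)\|^2>t_1q$. Then $\Pr(B)\le e^{-cq}$ for large $q$.*

*Proof.* Fix such a $T$, with rows $\xi_j\in\mathcal C_j$. By (2) and Lemma 1(b), it is accepted with probability at most $e^{-c_1q}$, where $c_1>0$ does not depend on $T$.

The margin in (1) gives a second bound. Let $d_j=\xi_j^*-\xi_j$, and let $N(T)$ be the number of nonzero $d_j$. Since $\xi_j^*$ is nearest to $\theta_j$, we have $\langle\theta_j-\xi_j,d_j\rangle\ge\|d_j\|^2/2$. If every $y_j$ matches $\xi_j$, it follows that

$$
\sum_j\langle y_j-\theta_j,d_j\rangle\le-\frac14\sum_j\|d_j\|^2 .
$$

The left side is a centered Gaussian variable. Its variance is at most $\sum_j\|d_j\|^2$, because $V\preceq I$. So $T$ is accepted with probability at most

$$
\exp\Big(-\frac1{32}\sum_j\|d_j\|^2\Big)\le e^{-2\omega N(T)}.
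$$

Take the geometric mean of the two bounds and sum over $T$:

$$
\Pr(B)\le e^{-c_1q/2}\sum_Te^{-\omega N(T)}\le e^{-c_1q/2}(1+Me^{-\omega})^p\le e^{1-c_1q/2}.\qquad∎
$$

### B.3. Completion of the Proof

Let $A$ be the event that the client accepts some $T$. Let $\ell=\|(\widehat\Theta-\Theta)^\top x\|^2$ and $\ell_0=\|(S-\Theta)^\top x\|^2$. Off $A$ we have $\ell=\ell_0$. On $A$ the output satisfies $\|G^{1/2}(\widehat\Theta-T)\|\le\eta\sqrt q$. Hence

$$
\ell\le tq\ \text{ on }A\setminus B,\qquad
\sqrt\ell\le\|Z^\top u\|+\sqrt{q\zeta(t_0)}+\eta\sqrt q\ \text{ on }A. \tag{9}
$$

In particular, $\mathbb E[\ell^2\mathbf 1_A]\le Kq^2$.

Off $B$, (9) and Lemma 2 give $\ell\le\max\{tq,(\|Z^\top u\|+1)^2\}$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$
\mathbb E\ell\le q\max\{1,t\}+K\sqrt q+Kqe^{-cq}.
$$

This proves the first assertion.

Now let $t<1$. The event $B'=\{\|Z^\top u\|\le\sqrt{tq}+1\}$ has probability at most $e^{-cq}$. On $A\setminus(B\cup B')$ we have $\ell\le tq\le\ell_0$. Consequently,

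$$
\mathbb E\ell\le\mathbb E\ell_0+Kq\Pr\big(A\cap(B\cup B')\big)^{1/2}. \tag{10}
$$

On $A$,

$$
\Delta\le\|\Theta-T\|\le\|G^{1/2}(\Theta-T)\|\le\|Z\|+\sqrt{q\zeta(t_0)} .
$$

If $\Delta\ge2(\sqrt p+\sqrt q+\sqrt{q\zeta(t_0)})$, then (6) gives $\Pr(A)\le e^{-\Delta^2/8}$. Otherwise $\Delta^2\le Kq$, and we use $\Pr(B\cup B')\le e^{-cq}$. In both cases the probability in (10) is at most $e^{-c(q+\Delta^2)}$. Lemma 2 yields

$$
\mathbb E\ell\le q-\frac{cq}{q+\Delta^2}+Kq\,e^{-c(q+\Delta^2)}<q
$$

for all large $q$, uniformly in $\Delta\ge0$. ∎

## C. Proof of Theorem 2

Stack the nonzero group values as the rows of $\Xi$, and write $\Theta_m=W_m\Xi$. The $0$–$1$ matrix $W_m$ has at most one nonzero entry in each row and column, so $\|W_m\|\le1$.

The error of the oracle estimate of $\Xi$ has independent centered Gaussian columns with covariance $(\sum_mW_m^\top G_mW_m)^{-1}\preceq k^{-1}I$. If one client is omitted, the covariance is at most $(k-1)^{-1}I\preceq2k^{-1}I$. Let $\widetilde\Xi^{-m}$ be the estimate that omits client $m$, and put $T_m=W_m\widetilde\Xi^{-m}$.

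Call $0$ and the rows of $\widetilde\Xi^{-m}$ that belong to covariate $j$ the *oracle candidates* for $(m,j)$. They are independent of $L_m$. Consider the following three statements.

1. Every row of every $\widetilde\Xi^{-m}-\Xi$ has norm at most $\sqrt{2/k}\,(\sqrt q+3\sqrt\omega)$, which is at most $b/20$.
2. For all $m,j$ and every oracle candidate $\xi'$, the vector $d=\xi'-T_{m(j)}$ satisfies $\langle L_{m(j)}-\Theta_{m(j)},d\rangle\le3\sqrt\omega\,\|d\|$.
3. For all $m$,

$$
\max\big\{\|G_m^{1/2}(T_m-\Theta_m)\|,\ \|G_m^{1/2}(\widetilde\Theta_m-\Theta_m)\|\big\}
\le\sqrt{\frac{2\kappa}k}\,(\sqrt p+\sqrt q+3\sqrt\omega)=o(\sqrt q). \tag{11}
$$

They consist of at most $2M^2p+2M\le4e^{2\omega}$ inequalities. Each fails with probability at most $e^{-9\omega/2}$ by Gaussian concentration. So all hold except with probability $4e^{-2\omega}$.

Suppose they hold and $\mathcal E$ occurs. By statement 1, the candidates are at mutual distance at least $0.9b\ge8\sqrt\omega$, so no set is reset. For $d\ne0$ as in statement 2,

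$$
\langle L_{m(j)}-T_{m(j)},d\rangle\le\Big(3\sqrt\omega+\frac b{20}\Big)\|d\|\le\frac b{10}\|d\|\le\frac14\|d\|^2 .
$$

Thus every row of $L_m$ matches the corresponding row of $T_m$.

By (11), test (2) can fail only if $\|Z_m\|\ge\sqrt{q\zeta(t_0)}-o(\sqrt q)$. By Lemma 1(a) and the continuity of $J_\gamma$, this happens for some $m$ with probability at most $Me^{-qJ_\gamma(t_0)+o(q)}$. Otherwise all clients accept. Then (11) gives $\|G_m^{1/2}(\widetilde\Theta_m-T_m)\|\le\eta\sqrt q$ for large $q$, so every client outputs $\overline\Theta_m=\widetilde\Theta_m$. This proves (4).

For the linkage estimator, put $r=\sqrt q+3\sqrt\omega$. Except with probability $Mpe^{-9\omega/2}\le e^{-2\omega}$, every $L_{m(j)}$ is within $r$ of $\Theta_{m(j)}$. Points with the same true value are then within $2r$ of each other. Points with different true values are at distance at least $b-2r>2r$. The groups are therefore recovered on every subset of the clients. ∎

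## D. Proof of Theorem 3

First, $R\ge1$ for every estimator. Fix the other clients' parameters and a unit vector $u$, and let $\Theta_m=G_m^{-1/2}u\mu^\top$ with $\mu\in\mathbb R^q$. Prediction at $x=G_m^{1/2}u$ amounts to estimating $\mu$ from a sufficient statistic with law $N(\mu,I_q)$. This problem has minimax risk $q$.

**Step 1: a hidden deviation.** Fix $t>0$. Draw a client $m$ and unit vectors $u,v$ independently and uniformly. Replace $\Theta^0_m$ by

$$
\Theta_m=\Theta_m^0+\sqrt{tq}\,G_m^{-1/2}uv^\top ,
$$

and leave the other clients unchanged. Let $Q$ be the resulting mixture law of the data, and let $P$ be the law under $\Theta^0$. Then

$$
\frac{dQ}{dP}=\frac1M\sum_m\Lambda_t(Z_m),\qquad Z_m=G_m^{1/2}(L_m-\Theta^0_m).
$$

Under $P$ the summands are independent and have mean one. We show that $dQ/dP\to1$ in $L^1(P)$ in three cases.

*Case $t<\sqrt\gamma$.* Independent uniform unit vectors in $\mathbb R^d$ satisfy $\mathbb Ee^{s\langle v,v'\rangle}\le e^{s^2/(2d)}$. Apply this in $\mathbb R^q$, linearize the resulting square with $g\sim N(0,1)$, and apply it again in $\mathbb R^p$. If $t^2q<p$, this gives

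$$
\mathbb E_P\Lambda_t^2=\mathbb Ee^{tq\langle u,u'\rangle\langle v,v'\rangle}
\le\mathbb Ee^{t^2q\langle u,u'\rangle^2/2}
\le\mathbb Ee^{t^2qg^2/(2p)}=\Big(1-\frac{t^2q}p\Big)^{-1/2}. \tag{12}
$$

The variance of $dQ/dP$ is therefore $O(1/M)$.

*Case $\sqrt\gamma<t<\rho$.* Choose $J_\gamma(t)<\nu<\lambda$ and put $\Lambda'=\Lambda_t\mathbf 1\{\Lambda_t\le e^{\nu q}\}$. A change of measure and Lemma 1(c) give $\mathbb E_P\Lambda'\to1$. Also $\mathbb E_P\Lambda'^2\le e^{\nu q}$. Hence

$$
\mathbb E_P\Big|\frac{dQ}{dP}-1\Big|\le2(1-\mathbb E_P\Lambda')+\sqrt{e^{\nu q}/M}\to0 .
$$

*Case $(p+\log M)/q\to\infty$, with any fixed $t$.* Eventually either $p\ge2t^2q$ or $\log M\ge2tq$. In the first situation, (12) bounds the variance by $\sqrt2/M$. In the second, the bound $\mathbb E_P\Lambda_t^2\le e^{tq}$ gives variance at most $M^{-1/2}$.

**Step 2: the harmed prediction.** Fix $0<\varepsilon<\sqrt t$. By (5), the event

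$$
\max_m\|G_m^{1/2}(\widehat\Theta_m-\Theta_m^0)\|\le\varepsilon\sqrt q
$$

has $P$-probability tending to one. By Step 1 the same holds under $Q$, and therefore under some choice of $(m,u,v)$.

For that choice, take $x=G_m^{1/2}u$, so that $x^\top G_m^{-1}x=1$. On the event,

$$
\|(\widehat\Theta_m-\Theta_m)^\top x\|\ge(\sqrt t-\varepsilon)\sqrt q .
$$

Thus $\liminf R\ge(\sqrt t-\varepsilon)^2$. Let $\varepsilon\downarrow0$. Then let $t\uparrow\rho$ for the first assertion (nothing more is needed if $\rho\le1$), and $t\to\infty$ for the second. ∎

## E. Proofs of Proposition 1 and Corollary 1

When the $G_m$ are diagonal, the vectors $L_{m(j)}$ are independent, and the oracle is row-separable. Its nonzero rows are group averages with weights proportional to $(G_m)_{jj}$.

### E.1. Proof of Proposition 1

Let $\widetilde\Theta$ be the pooled fit for the pattern of $\Theta^0$. Let $\varepsilon_j$ be the probability under $\Theta^0$ that $\widehat\Theta$ and $\widetilde\Theta$ differ in row $j$ for some client. By independence, $\prod_j(1-\varepsilon_j)\to1$, so $\sum_j\varepsilon_j\to0$.

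Put $r=\min\{p,\lfloor\sqrt M\rfloor\}$ and $d=(q\log M)^{1/4}$. Draw a client $m$ and a unit vector $v\in\mathbb R^q$ uniformly. For every $j\le r$, add $d\,v/\sqrt{(G_m)_{jj}}$ to $\Theta^0_{m(j)}$. The marginal law of the data in row $j$ has chi-square divergence from its law under $\Theta^0$ equal to

$$
\frac{\mathbb Ee^{d^2\langle v,v'\rangle}-1}M\le\frac{e^{d^4/(2q)}}M=M^{-1/2}.
$$

By the Cauchy–Schwarz inequality, the mixture probability that $\widehat\Theta$ and $\widetilde\Theta$ differ in some row $j\le r$ is at most

$$
\sum_{j\le r}\big(\varepsilon_j+M^{-1/4}\sqrt{\varepsilon_j}\big)\le\sum_j\varepsilon_j+\Big(\sum_j\varepsilon_j\Big)^{1/2}\to0 .
$$

Choose $(m,v)$ for which this probability also tends to zero. Take $x=r^{-1/2}\sum_{j\le r}\sqrt{(G_m)_{jj}}\,e_j$, so that $x^\top G_m^{-1}x=1$.

Client $m$ has weight at most $\kappa/k$ in each group average. Hence $\langle(\Theta_m-\widetilde\Theta_m)^\top x,v\rangle$ has mean at least $(1-\kappa/k)\sqrt r\,d$ and variance at most $\kappa/k$. With probability tending to one, the loss of $\widehat\Theta_m$ at $x$ is therefore at least $(1-o(1))rd^2$. Dividing by $q$ gives the result. ∎

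### E.2. Proof of Corollary 1

For the lower bound, regard the pairs $(m,j)$ as $Mp$ independent clients with one covariate each. Apply Theorem 3 with $\gamma=0$ and $\Theta^0=0$.

For the upper bound, run RowGuard with the linkage estimator on each covariate separately. Keep $\omega=\log(Mp)$ for the full $p$, and choose $\rho(0,\lambda')<t_0<t$. The proofs of Theorems 1 and 2 use the growth of $M$ only through $\log M\le\omega=O(q)$, so they apply to each covariate with $\gamma=0$.

Theorem 1 bounds $R_{\rm var}$ and gives strict improvement when $t<1$. Summing (4) over the covariates bounds the probability of differing from the oracle by

$$
5pe^{-2\omega}+Mp\,e^{-qJ_0(t_0)+o(q)}\to0 .
$$

Finally, $J_0(t)=\{t-\log(1+t)\}/2$, so the threshold is $J_0(1)=(1-\log2)/2$. ∎
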